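\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[]{Optimal coefficients of conditional entropies\\ in extensivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an entropy whose density has a continuous negative second derivative, Takatsu estimated the difference between the joint and the marginal entropy by linear combinations of conditional entropies, up to an error term. Her coefficients are extrema over one point of a local expression in the density.

We determine how far this estimate can be improved. The error term can be deleted, and each coefficient can still be improved unless it is a power function. However, no extremum of a local expression over a fixed number $k$ of points gives the optimal coefficients. At each fixed probability in $(0,1)$, the least worst-case relative error of such a formula is $2^{-k+O(\log k)}$, and it is $4^{-k+O(\log k)}$ for $\phi$-deformed entropies. We also show that, for a symmetric expandable functional which is unbounded above, positive bounded lower and upper coefficients are always separated by a power function. This fails for bounded entropies.
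\end{abstract}
\maketitle

\section{Introduction and results}
Extensivity expresses the entropy of a pair of random variables through the marginal law of the first and the conditional laws of the second. For $n\in\mathbb{N}$, let $\mathcal{P}_n$ be the set of probability vectors of length $n$, which we call laws, and put $\mathcal{P}:=\bigsqcup_n\mathcal{P}_n$. For a joint law $P=(p^i_j)\in\mathcal{P}_{mn}$, write
\[
p_j:=\sum_{i=1}^m p^i_j,\qquad p:=(p_1,\dots,p_n),\qquad
P_j:=\left(\frac{p^1_j}{p_j},\dots,\frac{p^m_j}{p_j}\right),
\]
where every $p_j$ is assumed to be positive. We call $a,b:(0,1]\to\mathbb{R}$ a \emph{lower} and an \emph{upper coefficient} of a functional $S:\mathcal{P}\to\mathbb{R}$ if
\begin{equation}\label{ab}
\sum_{j=1}^n a(p_j)S(P_j)\leq S(P)-S(p)\leq\sum_{j=1}^n b(p_j)S(P_j)
\end{equation}
for all such $P$. The case $a(r)=b(r)=r$ is the extensivity in the Shannon--Khinchin axioms~\cite{Kh}. The case $a(r)=b(r)=r^q$ leads to the Tsallis entropy~\cite{Da,Su}, and its stability under additive errors is surveyed in~\cite{GM}.

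We mainly consider functionals $S(p)=\sum_j s(p_j)$ whose density $s$ belongs to one of the classes
\begin{align*}
\mathcal{D}_1&:=\{s\in C([0,1])\cap C^2((0,1])\mid s(0)=s(1)=0,\ s''<0\text{ on }(0,1]\},\\
\mathcal{D}_2&:=\{s\in\mathcal{D}_1\mid s''\text{ is nondecreasing}\}.
\end{align*}
A density in $\mathcal{D}_2$ defines a $\phi$-deformed entropy of Naudts~\cite{Na}, with $\phi=-1/s''$. Takatsu~\cite[Theorem 1.2]{Ta} showed that, for $s\in\mathcal{D}_1$, one can take $a=b$ in \eqref{ab} only if this function is a power and $S$ is a multiple of a Tsallis entropy. For the other densities she introduced
\[
\underline{f}(r):=r^2\inf_{t\in(0,1]}\frac{s''(rt)}{s''(t)},\qquad
\overline{f}(r):=r^2\sup_{t\in(0,1]}\frac{s''(rt)}{s''(t)}
\]
and obtained the following estimate.

\begin{theorem}[{\cite[Theorem 1.3]{Ta}}]\label{known}
If $s\in\mathcal{D}_1$ and $\overline{f}$ is finite on $(0,1]$, then
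\[
\sum_{j=1}^n\underline{f}(p_j)S(P_j)-\mathcal{E}\leq S(P)-S(p)\leq\sum_{j=1}^n\overline{f}(p_j)S(P_j)+\mathcal{E},
\]
where $\mathcal{E}:=|s'(1)|\sum_{j=1}^n(\overline{f}(p_j)-\underline{f}(p_j))$.
\end{theorem}

Our purpose is to find how far Theorem~\ref{known} can be improved. Call a law \emph{nondegenerate} if it has at least two positive entries. For $s\in\mathcal{D}_1$ and $r\in(0,1]$, set
\begin{equation}\label{opt}
R_r(p):=\frac{\sum_i s(rp_i)-s(r)}{\sum_i s(p_i)},\quad
f_-(r):=\inf_p R_r(p),\quad f_+(r):=\sup_p R_r(p),
\end{equation}
where $p$ runs over the nondegenerate laws. We write $f_\pm(r;s)$ when the density varies. Then $f_-$ is the largest lower coefficient of $S$ and $f_+$ is the smallest upper coefficient (Proposition~\ref{basic}).

We first show that the error term $\mathcal{E}$ is unnecessary, and that $\underline{f}$ and $\overline{f}$ can be optimal only when they are powers.

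\begin{theorem}\label{improve}
Let $s\in\mathcal{D}_1$.
\begin{itemize}
\item[(i)] For $r\in(0,1]$,
\[
\underline{f}(r)\leq\frac{\underline{f}(r)+\underline{f}(r^2)}{1+\underline{f}(r)}\leq f_-(r)\leq f_+(r)\leq\frac{\overline{f}(r)+\overline{f}(r^2)}{1+\overline{f}(r)}\leq\overline{f}(r),
\]
where $\overline{f}(r)<\infty$ is assumed for the last two inequalities.
\item[(ii)] If $\overline{f}=f_+$ on $(0,1]$, then $\overline{f}$ is a power function. If $\underline{f}=f_-$ on $(0,1]$, then $\underline{f}$ is a power function.
\item[(iii)] If $\overline{f}(r)=r^\alpha$ and $\underline{f}(r)=r^\beta$ on $(0,1]$ with $0<\alpha\leq\beta<1$, then $\overline{f}=f_+$ and $\underline{f}=f_-$.
\end{itemize}
\end{theorem}

The merit of $\underline{f}$ and $\overline{f}$ is that they are extrema over a single point $t$, whereas \eqref{opt} involves arbitrarily many variables. We next ask whether a better formula of the same kind, possibly with more points, gives the optimal coefficients.

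Fix $r\in(0,1)$, $\gamma\in\{1,2\}$ and $k\in\mathbb{N}$. A \emph{$k$-point rule} is any map
\[
\Phi:(0,1]^k\times\mathcal{D}_\gamma\to[-\infty,\infty]
\]
such that $\Phi(t,s)=\Phi(t,\tilde{s})$ whenever $s=\tilde{s}$ in a neighborhood of
\[
\{1,\ r,\ t_1,\ rt_1,\ \dots,\ t_k,\ rt_k\}.
\]
No regularity of $\Phi$ is required. Theorem~\ref{known} uses the one-point rule $r^2s''(rt)/s''(t)$. Let $E^+_{k,\gamma}(r)$ be the infimum of all $\varepsilon\geq0$ for which some $k$-point rule satisfies
\begin{equation}\label{rule+}
f_+(r;s)\leq\sup_t\Phi(t,s)\leq(1+\varepsilon)f_+(r;s)\quad\text{for all }s\in\mathcal{D}_\gamma.
\end{equation}
Define $E^-_{k,\gamma}(r)$ in the same way from the condition
\begin{equation}\label{rule-}
(1-\varepsilon)f_-(r;s)\leq\inf_t\Phi(t,s)\leq f_-(r;s)\quad\text{for all }s\in\mathcal{D}_\gamma.
\end{equation}
Our main result determines the exponential rate of these errors.

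\begin{theorem}\label{main}
Let $r\in(0,1)$ and $\gamma\in\{1,2\}$. There are an absolute constant $C$ and a constant $c=c(r)>0$ such that
\[
c\,k^{-14}\,2^{-\gamma k}\leq E^\pm_{k,\gamma}(r)\leq C\,k^{2\gamma}\,2^{-\gamma k}
\]
for all sufficiently large $k$. In particular, $E^\pm_{k,\gamma}(r)>0$ for every $k$. The upper bound is achieved by restricting \eqref{opt} to laws with at most $k$ distinct positive values and multiplying the result by a constant depending only on $k$, $\gamma$ and the sign.
\end{theorem}

Thus, asymptotically, each additional point yields one binary digit of the optimal coefficient for a general density, and two digits for a $\phi$-deformed entropy.

Finally, we give an obstruction which does not require a density.

\begin{theorem}\label{between}
Let $S:\mathcal{P}\to\mathbb{R}$ be unbounded above, and invariant under permuting entries and appending zeros. If bounded functions $a,b:(0,1]\to(0,\infty)$ satisfy \eqref{ab}, then there is $q\geq0$ such that
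\[
a(r)\leq r^q\leq b(r)\quad\text{for all }r\in(0,1].
\]
\end{theorem}

\begin{remark}
(1) The coefficient $\overline{f}$ can be infinite, and the lower bound in Theorem~\ref{known} can be negative \cite[Remark 1.4\,(2),\,(5)]{Ta}. Neither defect occurs for the optimal coefficients, since $0<f_-\leq f_+\leq1$ for every $s\in\mathcal{D}_1$ (Proposition~\ref{basic}).

(2) Unboundedness cannot be omitted from Theorem~\ref{between}. Consider
\[
s(x):=\tfrac54x(1-x)+\tfrac12x^2\log x.
\]
Since $s''(x)=\log x-1$, we have $s\in\mathcal{D}_2$. Moreover, $\frac34x(1-x)\leq s(x)\leq\frac54x(1-x)$, so $S$ is bounded, and
\[
s(rx)-xs(r)=r^2s(x)+\tfrac12r^2|\log r|\,x(1-x).
\]
It follows that
\[
r^2\left(1+\tfrac25|\log r|\right)\leq f_-(r)\leq f_+(r)\leq r^2\left(1+\tfrac23|\log r|\right),
\]
and no power function lies between $f_-$ and $f_+$. Here $\underline{f}(r)=r^2$ is a power but is not optimal, so Theorem~\ref{improve}\,(ii) has no unconditional converse.

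(3) The densities in the proof of the lower bound of Theorem~\ref{main} are perturbations of $-x\log x$, smooth on $(0,1]$, for which $-xs''(x)$ lies between two positive constants. Hence they satisfy the finiteness assumption of Theorem~\ref{known}. For $\gamma=2$ they also satisfy $3/5\leq x\phi'(x)/\phi(x)\leq5/3$ on $(0,1]$, by \eqref{close} below. The rate $4^{-k}$ therefore persists under the condition $\theta_\phi<2$ of Ohta and Takatsu~\cite{OT}.

(4) In \eqref{opt} we compare two entropies. For special pairs of entropies, such comparisons are known to reduce to laws with two distinct positive values \cite{HT,BS,SI}. For every pair of $f$-divergences, the best linear comparison reduces to two-point spaces~\cite{HV}. Theorem~\ref{main} excludes any such reduction for $f_\pm$.

(5) The upper bound in Theorem~\ref{main} adapts the exchange of equal subset sums used by Eisenbrand and Shmonin~\cite{ES} for integer cones. The lower bound uses the familiar minimality of binary expansions. The last step in the proof of Theorem~\ref{between} is a one-dimensional sandwich argument of the kind in~\cite{Ka}.
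\end{remark}

In Section 2, we begin with elementary properties of $f_\pm$, and then prove Theorems~\ref{improve}, \ref{main} and~\ref{between} in this order.

\section{Proofs}
For a function $u$ on $[0,1]$, a law $p$ and $r\in(0,1]$, write
\[
u[p]:=\sum_i u(p_i),\qquad (T_ru)(x):=u(rx)-xu(r).
\]
Then $T_rT_t=T_{rt}$ and $R_r(p)=(T_rs)[p]/s[p]$. Let $\mathcal{K}$ be the set of continuous concave functions on $[0,1]$ vanishing at $0$ and $1$. Its elements are nonnegative, and $T_r$ preserves each of $\mathcal{K}$, $\mathcal{D}_1$ and $\mathcal{D}_2$.

For $s\in\mathcal{D}_1$ and $w:=-s''$, integration by parts gives the classical representation
\begin{equation}\label{green}
s(x)=\int_0^1(\min\{x,t\}-xt)\,w(t)\,dt.
\end{equation}
The boundary term at $0$ vanishes because $0\leq ts'(t)\leq s(t)$ for small $t$.

\begin{proposition}\label{basic}
We have $0\leq T_ru\leq u$ for $u\in\mathcal{K}$. For $s\in\mathcal{D}_1$, the functions $f_\pm$ are nondecreasing and satisfy $0<f_-\leq f_+\leq1$. Moreover, \eqref{ab} holds for all $P$ if and only if $a\leq f_-$ and $f_+\leq b$.
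\end{proposition}

\begin{proof}
Let $r<1$ and $x>0$. By concavity, the difference quotient of $u$ over $[rx,x]$ is at least that over $[r,1]$. Hence $u(x)-u(rx)\geq-xu(r)$, that is, $T_ru\leq u$. Taking $u=s$ gives $f_+\leq1$, and taking $u=T_ts$ gives the monotonicity of $f_\pm$.

Since $T_rs$ is a nonzero element of $\mathcal{K}$, it dominates a positive multiple of $x(1-x)$. We also have
\[
rs(x)\leq s(rx)=(T_rs)(x)+xs(r),\qquad s(x)\leq|s'(1)|(1-x).
\]
Using the first bound on $[0,1/2]$ and the second on $[1/2,1]$, we see that $s$ is at most a constant multiple of $T_rs$. Thus $f_-(r)>0$.

Finally,
\[
S(P)-S(p)=\sum_{j=1}^n(T_{p_j}s)[P_j],
\]
so $a\leq f_-$ and $f_+\leq b$ imply \eqref{ab}. For the converse, take $p=(r,1-r)$ with $P_1$ arbitrary and $P_2$ degenerate, or take $p=(1)$ if $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{improve}}]
(i) The definitions give
\begin{equation}\label{sub}
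\overline{f}(rt)\leq\overline{f}(r)\overline{f}(t),\qquad
\underline{f}(rt)\geq\underline{f}(r)\underline{f}(t),
\end{equation}
from which the two outer inequalities follow. Suppose that $\lambda:=\overline{f}(r)$ is finite. Then $u:=\lambda s-T_rs$ has nonpositive second derivative, so $u\in\mathcal{K}$ and $T_rs\leq\lambda s$. Likewise $T_{r^2}s\leq\overline{f}(r^2)s$. The inequality $T_ru\leq u$ now gives
\[
(1+\lambda)T_rs\leq\lambda s+T_{r^2}s\leq\left(\lambda+\overline{f}(r^2)\right)s,
\]
which is the desired bound on $f_+(r)$. For $f_-(r)$, apply the same argument to $u:=T_rs-\underline{f}(r)s\in\mathcal{K}$.

(ii) If $\overline{f}=f_+$, then $\overline{f}$ is finite, and (i) forces $\overline{f}(r^2)=\overline{f}(r)^2$. By \eqref{sub} and Proposition~\ref{basic}, the function $v(x):=\log\overline{f}(e^{-x})$ is finite, monotone and subadditive on $[0,\infty)$, and $v(2x)=2v(x)$. For $x,y>0$, we obtain
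\[
2^nv(x)=v(2^nx)\leq\lfloor2^nx/y\rfloor\,v(y)+\sup_{[0,y]}v.
\]
Letting $n\to\infty$ yields $v(x)/x\leq v(y)/y$. By symmetry $v$ is linear. If $\underline{f}=f_-$, use $v(x):=-\log\underline{f}(e^{-x})$ instead.

(iii) Let $q\in\{\alpha,\beta\}$ and $v(t):=t^{2-q}w(t)$. For each $\rho\in(0,1]$, the supremum (if $q=\alpha$) or the infimum (if $q=\beta$) of $v(\rho t)/v(t)$ over $t$ equals $1$. Hence $v$ is monotone, and there are $t_l\in(0,1]$ with $v(t_l/l^2)/v(t_l)\to1$ as $l\to\infty$.

Put $n=n_l:=\lceil l/t_l\rceil$. For fixed $y>0$ and large $l$, both $1/n$ and $y/n$ lie in $[t_l/l^2,t_l]$, so that
\[
\frac{w(y/n)}{w(1/n)}\xrightarrow{l\to\infty}y^{q-2}.
\]
By assumption, this ratio is at most $y^{\alpha-2}$ for $y\leq1$ and at most $y^{\beta-2}$ for $1\leq y\leq n$. Let $p^{(n)}$ be the uniform law in $\mathcal{P}_n$. Since $\alpha>0$ and $\beta<1$, formula \eqref{green} and dominated convergence give
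\begin{align*}
\frac{n\,(T_rs)[p^{(n)}]}{w(1/n)}
&=\int_0^{nr}\left(\min\{r,y\}-\frac yn\right)\frac{w(y/n)}{w(1/n)}\,dy\\
&\xrightarrow{l\to\infty}\int_0^\infty\min\{r,y\}\,y^{q-2}\,dy=\frac{r^q}{q(1-q)}.
\end{align*}
Dividing by the case $r=1$, we find $R_r(p^{(n)})\to r^q$. Thus $f_+(r)\geq r^\alpha$ and $f_-(r)\leq r^\beta$, and (i) completes the proof.
\end{proof}

For the upper bound in Theorem~\ref{main}, we show that a law with many distinct values behaves like the average of two simpler laws, simultaneously for all densities. Put $\delta_N:=8N^22^{-N}$.

\begin{proposition}\label{split}
Let $p$ be a law with exactly $N\geq20$ distinct positive values. There are nondegenerate laws $p'$ and $p''$, each with fewer than $N$ distinct positive values, such that
\[
(1-6\delta_N^\gamma)\,s[p]\leq\frac{s[p']+s[p'']}{2}\leq s[p]
\quad\text{for }\gamma\in\{1,2\}\text{ and }s\in\mathcal{D}_\gamma.
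\]
\end{proposition}

\begin{proof}
Let $x_1>\dots>x_N$ be the positive values, $m_i$ their multiplicities and $y_i:=m_ix_i$. Choose $j\geq3$ with $y_j=\max_{i\geq3}y_i$, and put $x:=x_j\leq1/3$.

The set $\{3,\dots,N\}\setminus\{j\}$ has at least $2^{N-3}/N$ subsets of size $\lfloor(N-3)/2\rfloor$. The sum of the $y_i$ over any of them lies in $[0,Ny_j/2]$, so two of these sums differ by at most $\delta_Ny_j$. Removing the intersection of the two subsets, we obtain disjoint nonempty sets $A$ and $B$ with
\[
\sum_{i\in A}y_i-\sum_{i\in B}y_i=\delta y_j,\qquad0\leq\delta\leq\delta_N<\frac12.
\]
To form $p'$, double the multiplicities of the values indexed by $A$, delete the values indexed by $B$, and replace each entry $x$ by $(1-\delta)x$. To form $p''$, interchange the roles of $A$ and $B$ and use $(1+\delta)x$. Both vectors have sum $1$, retain $x_1$ and $x_2$, and have fewer than $N$ distinct positive values. Moreover,
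\[
s[p]-\frac{s[p']+s[p'']}{2}=m_jd,\qquad
d:=s(x)-\frac{s((1-\delta)x)+s((1+\delta)x)}{2}\geq0.
\]
Since $m_js(x)\leq s[p]$, it suffices to show $d\leq6\delta^\gamma s(x)$. Concavity gives
\[
s((1-\delta)x)\geq(1-\delta)s(x),\qquad
s((1+\delta)x)\geq\left(1-\frac{\delta x}{1-x}\right)s(x),
\]
whence $d\leq\delta s(x)$. If $s\in\mathcal{D}_2$, then $w$ is nonincreasing, so Taylor's formula and \eqref{green} give
\[
d\leq\frac{\delta^2x^2}{2}\,w(x/2),\qquad
s(x)\geq(1-x)\int_0^{x/2}t\,w(t)\,dt\geq\frac{x^2}{12}\,w(x/2).
\]
Hence $d\leq6\delta^2s(x)$.
\end{proof}

For the lower bound, we construct a density with $N$ separate perturbations. Together they invalidate the coefficient $r$, but this coefficient becomes valid as soon as any one of them is removed. Write $[N]:=\{1,\dots,N\}$.

\begin{proposition}\label{example}
Let $r\in(0,1)$ and $\gamma\in\{1,2\}$. There is $c_0=c_0(r)>0$ with the following property. For every $N\geq4$ with $1+2/N<1/r$, there are pairwise disjoint closed subsets $O_1,\dots,O_N$ of $(0,\infty)$ with $rO_i=O_i$, and densities $s_I^\pm\in\mathcal{D}_\gamma$ for $I\subset[N]$, such that:
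\begin{itemize}
\item[(a)] $f_+(r;s_I^+)\leq r\leq f_-(r;s_I^-)$ if $I\neq[N]$;
\item[(b)] $f_+(r;s_{[N]}^+)\geq r+c_0N^{-14}2^{-\gamma N}$ and $f_-(r;s_{[N]}^-)\leq r-c_0N^{-14}2^{-\gamma N}$;
\item[(c)] if $1\notin O_i$, then $s^\pm_{[N]\setminus\{i\}}=s^\pm_{[N]}$ outside $O_i$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a law determined by its values.}
For $i\in[N]$, set
\[
z_i:=2^N(N^2+i)+2^{i-1},\qquad L:=\sum_{i=1}^Nz_i,\qquad x_i:=\frac{z_i}{L}.
\]
Then $2^NN^3<L<2^NN^2(N+1)$. We claim that nonnegative integers $m_1,\dots,m_N$ satisfy
\begin{equation}\label{gap}
\left|\sum_{i=1}^Nm_ix_i-1\right|\geq\frac1L\quad\text{unless }m_1=\dots=m_N=1.
\end{equation}
Indeed, suppose that $\sum m_iz_i=L$. Since $z_i>L/(N+1)$, we have $\sum m_i\leq N$. Reduction modulo $2^N$ shows that the last $N$ binary digits of $\sum m_i2^{i-1}$ all equal $1$. A sum of at most $N$ powers of $2$ has at least $N$ nonzero digits only if it consists of $N$ distinct terms, because two equal terms can be merged into one. Thus all $m_i$ equal $1$.

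Put $h:=2^{N-1}/L\geq1/(4N^3)$ and $J_i:=[x_i-h,x_i+h]$. These intervals are disjoint, since $z_{i+1}-z_i>2^N$. They lie in
\[
\left[\frac{2^NN^2}{L},\ \frac{2^N(N^2+N+1)}{L}\right]\subset\left(\frac1{N+1},\ \frac12\right].
\]
The ratio of the endpoints of the interval on the left is less than $1+2/N<1/r$. Hence the intervals $r^nJ_i$ with $n\in\mathbb{Z}$ and $i\in[N]$ are pairwise disjoint. We define $O_i:=\bigcup_{n\in\mathbb{Z}}r^nJ_i$.

\emph{Step 2: a function detecting this law.}
Put $\tau:=2^{-N}/N$ and $\kappa:=2^{-\gamma N}/(12N^5)$. For $|y|<1$, define
\[
\chi_2(y):=\exp\left(-\frac{y^2}{1-y^2}\right),\qquad
\chi_1(y):=\left(1+\tau-\sqrt{\tau^2+y^2}\right)\chi_2(y),
\]
and extend both functions by zero. They are smooth, $0\leq\chi_\gamma\leq1$ and $\chi_\gamma(0)=1$. Since $\chi_2(y)\leq1-y^2$ on $[-1,1]$ and $\sqrt2-1>1/3$, we have
\begin{equation}\label{drop}
\chi_\gamma(y)\leq1-\tau^\gamma/3\quad\text{for }|y|\geq\tau.
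\end{equation}
On $[-1,1]$, the first factor of $\chi_1$ is concave and $1$-Lipschitz, with values in $[0,1]$. Consequently, $|\chi_1'|$ and $\chi_1''$ are bounded above by an absolute constant. Set
\[
\psi_i(x):=(x(1-x)+\kappa)\,\chi_\gamma\left(\frac{x-x_i}{h}\right),\qquad
\Delta_I(x):=\sum_{i\in I}\psi_i(x)-x(1-x).
\]
For the law $p^*:=(x_1,\dots,x_N)$, we claim that
\begin{equation}\label{detect}
\Delta_{[N]}[p^*]=N\kappa,\qquad
\Delta_I[p]\leq0\quad\text{for }I\neq[N]\text{ and }p\in\mathcal{P}.
\end{equation}

The equality is immediate. To prove the inequality, call an entry of $p$ \emph{near} if it lies in $\bigcup_{i\in I}J_i$, and \emph{far} otherwise. There are at most $N$ near entries, and each contributes at most $\kappa$ to $\Delta_I[p]$. A far entry $x$ contributes $-x(1-x)\leq0$. We may therefore assume that there is a near entry, in which case every far entry $x$ satisfies $1-x>1/(N+1)$.

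If some near entry $x\in J_i$ satisfies $|x-x_i|\geq\tau h$, then \eqref{drop} and $x(1-x)\geq1/(2(N+1))$ give
\[
\Delta_I[p]\leq N\kappa-\frac{\tau^\gamma}{6(N+1)}\leq0.
\]
Otherwise, the sum of the near entries is within $N\tau h=1/(2L)$ of a number $\sum_{i\in I}m_ix_i$ with nonnegative integers $m_i$. Since $I\neq[N]$, it follows from \eqref{gap} that the far entries have sum at least $1/(2L)$. Hence
\[
\Delta_I[p]\leq N\kappa-\frac1{2L(N+1)}\leq\frac{2^{-\gamma N}}{12N^4}-\frac{2^{-N}}{8N^4}\leq0.
\]
This proves \eqref{detect}.

\emph{Step 3: the densities.}
Let $Z_+:=\{n\in\mathbb{Z}\mid n\geq1\}$ and $Z_-:=\{n\in\mathbb{Z}\mid n\leq0\}$. For $x\in[0,1]$, define
\begin{align*}
\sigma_I^\pm(x)&:=\pm\frac{x(1-x)}{r(1-r)}+\sum_{n\in Z_\pm}\sum_{i\in I}r^{n-1}\psi_i(r^{-n}x),\\
s_I^\pm(x)&:=-x\log x+\eta\left(\sigma_I^\pm(x)-x\,\sigma_I^\pm(1)\right),
\end{align*}
where $\eta>0$ will be chosen independently of $I$. The term with index $(n,i)$ is supported in $r^nJ_i$. Hence at most one term is nonzero at each point, $s_I^\pm$ is smooth on $(0,1]$, and (c) holds.

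We drop the indices, and write $C_r$ for constants depending only on $r$. If $y:=r^{-n}x\in J_i$, then
\[
x^{l-1}\frac{d^l}{dx^l}\left(r^{n-1}\psi_i(r^{-n}x)\right)=r^{-1}y^{l-1}\psi_i^{(l)}(y)\quad\text{for }l\geq0.
\]
Since $1/(N+1)<y\leq1/2$ and $h^{-1}\leq4N^3$, the bounds on $\chi_\gamma$ yield
\[
|\sigma(x)|\leq C_rNx,\qquad x\sigma''(x)\leq C_rN^6.
\]
In particular, $s$ is continuous at $0$. For $\gamma=2$ the function $\chi_\gamma$ does not depend on $N$, and we also have $x|\sigma''(x)|+x^2|\sigma'''(x)|\leq C_rN^9$.

Take $\eta:=c_1N^{-9}$ with $c_1=c_1(r)>0$ small enough. Then $xs''(x)\leq-3/4$, so $s\in\mathcal{D}_1$, and
\begin{equation}\label{size}
0<s[p^*]\leq\log N+2\eta C_rN\leq N.
\end{equation}
For $\gamma=2$ we have in addition
\begin{equation}\label{close}
|xs''(x)+1|\leq\frac14,\qquad|x^2s'''(x)-1|\leq\frac14,
\end{equation}
so that $s\in\mathcal{D}_2$.

The sum over $n$ telescopes to give
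\[
\sigma_I^\pm(rx)-r\sigma_I^\pm(x)=\pm\Big(x^2+\sum_{i\in I}\psi_i(x)\Big)=\pm(\Delta_I(x)+x).
\]
Thus $T_rs_I^\pm-rs_I^\pm$ and $\pm\eta\Delta_I$ differ by a constant multiple of $x$. Both vanish at $x=1$, so they coincide. For the density $s_I^\pm$, we conclude that
\[
R_r(p)=r\pm\eta\,\frac{\Delta_I[p]}{s_I^\pm[p]}.
\]
Now (a) and (b) follow from \eqref{detect} and \eqref{size}, with $c_0:=c_1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
We first prove the upper bound. Let $k\geq20$ and
\[
\varepsilon_k:=\sum_{N>k}6\delta_N^\gamma.
\]
Then $\varepsilon_k<1/2$ and $\varepsilon_k=O(k^{2\gamma}2^{-\gamma k})$. Denote by $f_\pm^{[k]}(r)$ the extrema in \eqref{opt} over the nondegenerate laws with at most $k$ distinct positive values.

Suppose that $s\in\mathcal{D}_\gamma$ and that $p$ has $N>k$ distinct positive values. Applying Proposition~\ref{split} to both $s$ and $T_rs$, we obtain
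\[
(1-6\delta_N^\gamma)R_r(p)\leq\frac{(T_rs)[p']+(T_rs)[p'']}{s[p']+s[p'']}\leq\frac{R_r(p)}{1-6\delta_N^\gamma}.
\]
The middle term lies between $R_r(p')$ and $R_r(p'')$. Replace $p$ by whichever of $p'$ and $p''$ has the larger value of $R_r$ (the smaller value in the case of $f_-$), and repeat until at most $k$ values remain. Each $N$ occurs at most once, so
\[
(1-\varepsilon_k)f_+(r)\leq f_+^{[k]}(r)\leq f_+(r),\qquad
(1-\varepsilon_k)f_-^{[k]}(r)\leq f_-(r)\leq f_-^{[k]}(r).
\]
Let $\Phi(t,s)$ be the supremum of $R_r(p)/(1-\varepsilon_k)$ over the nondegenerate laws whose positive entries belong to $\{t_1,\dots,t_k\}$, with $\sup\emptyset:=-\infty$. This is a $k$-point rule satisfying \eqref{rule+} with $\varepsilon=2\varepsilon_k$. The infimum of $(1-\varepsilon_k)R_r(p)$ over the same laws, with $\inf\emptyset:=\infty$, is a $k$-point rule satisfying \eqref{rule-} with $\varepsilon=\varepsilon_k$.

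We next prove the lower bound. Let $k$ be so large that Proposition~\ref{example} applies to $N:=k+2$, and let $\Phi$ be a $k$-point rule. Given $t\in(0,1]^k$, one of the $k+2$ disjoint sets $O_i$ contains none of the points $1,t_1,\dots,t_k$. Since $rO_i=O_i$, it contains none of $r,rt_1,\dots,rt_k$ either. As $O_i$ is closed, (c) gives
\[
\Phi(t,s^\pm_{[N]})=\Phi(t,s^\pm_{[N]\setminus\{i\}}).
\]
If $\Phi$ satisfies \eqref{rule+}, then this equality and (a) show that $\Phi(t,s^+_{[N]})\leq(1+\varepsilon)r$ for every $t$. By (b) and \eqref{rule+},
\[
r+c_0N^{-14}2^{-\gamma N}\leq\sup_t\Phi(t,s^+_{[N]})\leq(1+\varepsilon)r.
\]
If $\Phi$ satisfies \eqref{rule-}, where we may assume $\varepsilon\leq1$, then in the same way
\[
(1-\varepsilon)r\leq\inf_t\Phi(t,s^-_{[N]})\leq r-c_0N^{-14}2^{-\gamma N}.
\]
In both cases $\varepsilon\geq c_0N^{-14}2^{-\gamma N}$, which gives the lower bound. Finally, $E^\pm_{k,\gamma}(r)$ is nonincreasing in $k$, so it is positive for every $k$.
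\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{between}}]
The case $m=n=1$ of \eqref{ab} gives $S((1))=0$, so $S$ vanishes on degenerate laws. The case $n=1$ then gives $a(1)\leq1\leq b(1)$. It also follows from \eqref{ab} that splitting one entry $r>0$ of a law in the proportions of a law $\pi$ changes $S$ by at least $a(r)S(\pi)$ and at most $b(r)S(\pi)$.

For $r\in(0,1)$ and $\pi\in\mathcal{P}$, put $U_r\pi:=(r\pi,1-r)$. Fix $r_1,\dots,r_m\in(0,1)$ with product $\rho$. By induction on $m$,
\[
S(\pi)\prod_{i=1}^ma(r_i)-M\leq S(U_{r_1}\cdots U_{r_m}\pi)\leq S(\pi)\prod_{i=1}^mb(r_i)+M,
\]
where $M$ does not depend on $\pi$. The law $U_{r_1}\cdots U_{r_m}\pi$ arises from $U_\rho\pi$ by splitting the last entry in proportions independent of $\pi$. Hence the same bounds hold for $S(U_\rho\pi)$, with a larger $M$. Comparing two factorizations of $\rho$ and letting $S(\pi)\to\infty$, we obtain
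\begin{equation}\label{prod}
\prod_ia(r_i)\leq\prod_jb(t_j)\quad\text{whenever }\prod_ir_i=\prod_jt_j\text{ with }r_i,t_j\in(0,1).
\end{equation}

In particular, $a(r)^m\leq b(r^m)\leq\sup b$ for all $m$, so $a\leq1$ and
\[
q:=\inf_{r\in(0,1)}\frac{\log a(r)}{\log r}\in[0,\infty).
\]
By definition, $a(r)\leq r^q$. Given $r,t\in(0,1)$ and $m\in\mathbb{N}$, write $r^m=t^l\xi$ with an integer $l\geq0$ and $\xi\in[t,1)$. Then \eqref{prod} gives $a(r)^m\leq b(t)^l\sup b$. Since $l/m\to\log r/\log t$ as $m\to\infty$, it follows that
\[
\frac{\log a(r)}{\log r}\geq\frac{\log b(t)}{\log t}.
\]
Taking the infimum over $r$ yields $t^q\leq b(t)$, as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} D. W. Berry and B. C. Sanders, \emph{Bounds on general entropy measures}, J. Phys. A \textbf{36} (2003), 12255--12265.
\bibitem{Da} Z. Dar\'oczy, \emph{Generalized information functions}, Information and Control \textbf{16} (1970), 36--51.
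\bibitem{ES} F. Eisenbrand and G. Shmonin, \emph{Carath\'eodory bounds for integer cones}, Oper. Res. Lett. \textbf{34} (2006), 564--568.
\bibitem{GM} E. Gselmann and Gy. Maksa, \emph{Some functional equations related to the characterizations of information measures and their stability}, arXiv:1307.0816.
\bibitem{HT} P. Harremo\"es and F. Tops{\o}e, \emph{Inequalities between entropy and index of coincidence derived from information diagrams}, IEEE Trans. Inform. Theory \textbf{47} (2001), 2944--2960.
\bibitem{HV} P. Harremo\"es and I. Vajda, \emph{On pairs of $f$-divergences and their joint range}, IEEE Trans. Inform. Theory \textbf{57} (2011), 3230--3235.
\bibitem{Ka} R. Kaufman, \emph{Interpolation of additive functionals}, Studia Math. \textbf{27} (1966), 269--272.
\bibitem{Kh} A. I. Khinchin, \emph{Mathematical foundations of information theory}, Dover, New York, 1957.
\bibitem{Na} J. Naudts, \emph{Generalised thermostatistics}, Springer, London, 2011.
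\bibitem{OT} S. Ohta and A. Takatsu, \emph{Displacement convexity of generalized relative entropies. II}, Comm. Anal. Geom. \textbf{21} (2013), 687--785.
\bibitem{SI} Y. Sakai and K. Iwata, \emph{Sharp bounds between two R\'enyi entropies of distinct positive orders}, arXiv:1605.00019.
\bibitem{Su} H. Suyari, \emph{Generalization of Shannon--Khinchin axioms to nonextensive systems and the uniqueness theorem for the nonextensive entropy}, IEEE Trans. Inform. Theory \textbf{50} (2004), 1783--1787.
\bibitem{Ta} A. Takatsu, \emph{Change the coefficients of conditional entropies in extensivity}, arXiv preprint, November 2020.
\end{thebibliography}

\end{document}
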